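\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\norm}[1]{\Vert #1 \Vert}

\title{A short derivation of the exact marginal priors \\ of finite Bayesian neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The prior that Gaussian weights induce on the output of a finite, bias-free neural network is known exactly for a single input. Zavatone-Veth and Pehlevan showed that its density and characteristic function are Meijer $G$-functions for linear networks, and that the ReLU prior is a binomial mixture of linear priors with an atom at zero. Existing derivations rely on integral transforms of special functions, and handle the ReLU case by a further argument. Here, we obtain all of these formulas from one short calculation. We compute the complex moments of the conditional variance of the output, and insert them into the contour integral for the exponential function. The proof holds for every depth and all widths, and uses no property of the $G$-function other than its definition.
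\end{abstract}

\section{Introduction}

The inductive bias of a Bayesian neural network (BNN) is set by the distribution that its weight prior induces over outputs. This distribution is Gaussian at infinite width \cite{neal}, but has heavier tails at finite width \cite{vladimirova}. For a single input to a linear or ReLU network without biases, \citet{zvp} determined it exactly in terms of the Meijer $G$-function. \citet{noci} found the density independently.

The derivations of these results are much longer than the formulas suggest. They follow a whole density through the network, so that each layer calls for an integral of a Bessel function or a $G$-function. Yet a $G$-function is by definition a contour integral of gamma functions against a power, and the effect of a layer on a power of the activation norm is just multiplication by a constant. In this paper, we therefore expand the Gaussian of the \emph{last} layer in powers before averaging over any hidden layer. The average then produces the defining integral of the $G$-function directly. Our contributions are the following:
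\begin{itemize}
\item We give a self-contained proof of the main result of \cite{zvp}, covering the density and the characteristic function of both linear and ReLU networks, with all constants (\S\ref{sec:exact}). The entire proof is Appendix \ref{app:proof}. The only non-Gaussian integral it evaluates is Euler's integral for $\Gamma$, and the only transform it inverts is that of $e^{-y}$.
\item The same calculation expresses the continuous part of the ReLU prior as one contour integral whose integrand factorizes over layers (\S\ref{sec:common}). It also gives the known moments, tail exponent, and Gaussian limit in a few lines each (\S\ref{sec:properties}).
\end{itemize}
The ingredients are not new. In particular, the moments we use were computed for positive real orders by \citet{gh}, following \citet{cohen}. What we add is a way of combining them that removes the remaining steps of earlier arguments. We make this comparison in \S\ref{sec:related}, including against the shortest proof we can assemble from the probability literature.

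\section{Preliminaries}\label{sec:prelim}

We keep the setting of \cite{zvp}. Fix a depth $d \geq 2$, positive integer widths $n_0,\ldots,n_d$, and a non-zero input $\bx \in \mathbb{R}^{n_0}$. The preactivations $\bh_\ell \in \mathbb{R}^{n_\ell}$ are
\begin{align}
\bh_1 = W_1 \bx, \qquad \bh_{\ell+1} = W_{\ell+1}\,\phi(\bh_{\ell}) \quad (\ell = 1,\ldots,d-1),
\end{align}
where $\phi$ is applied to each coordinate and is either the identity or the ReLU $\max\{0,\cdot\}$. All weights are independent, and those in $W_\ell$ have law $\mathcal{N}(0,\sigma_\ell^2)$ with $\sigma_\ell>0$. We seek the law $p_d$ of $\bh_d$ and its characteristic function $\varphi_d(\bq) = \E \exp(-i\bq\cdot\bh_d)$. We set
\begin{align}
\kappa_d \equiv \sigma_1\cdots\sigma_d \norm{\bx} \qquad\textrm{and}\qquad \lambda \equiv 2^d \kappa_d^2 .
\end{align}

Let $\bz_k$ denote a $\mathcal{N}(\mathbf{0}, I_k/2)$ vector, which has density $\pi^{-k/2} e^{-\norm{\bz}^2}$. Define the \emph{scales}
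\begin{align}\label{eqn:scales}
T_1 \equiv 2\sigma_1^2\norm{\bx}^2, \qquad T_{\ell+1} \equiv 2\sigma_{\ell+1}^2 \norm{\phi(\bh_\ell)}^2 .
\end{align}
Once the earlier layers are fixed, the coordinates of $\bh_\ell$ are independent centered Gaussians of variance $T_\ell/2$. That is,
\begin{align}\label{eqn:conditional}
\textrm{given } W_1,\ldots,W_{\ell-1}, \quad \bh_\ell \textrm{ has the law of } \sqrt{T_\ell}\,\bz_{n_\ell}.
\end{align}
In a ReLU network, a scale can vanish. We therefore adopt the convention that $0^s = 0$ for \emph{every} $s\in\mathbb{C}$, including $s=0$. The rules $(tt')^s = t^s t'^s$ and $|t^s| = t^{\Re s}$ then hold for all $t,t'\geq 0$, and $\E\, T_d^{0} = \mathbb{P}(T_d>0)$.

We write $\int_{(c)}$ for an integral taken upward along the line $\Re s = c$. We need only those Meijer $G$-functions whose defining integrand has no denominator. For $y>0$ and real parameters, they are
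\begin{align}\label{eqn:meijer}
G^{v,u}_{u,v}\left(y \,\bigg|\, \begin{matrix} a_1,\ldots,a_u \\ b_1,\ldots,b_v\end{matrix}\right) = \int_{(c)} \frac{ds}{2\pi i}\, y^{-s} \prod_{j=1}^{v}\Gamma(b_j+s) \prod_{j=1}^{u}\Gamma(1-a_j-s),
\end{align}
where $c$ is any number such that every gamma function has an argument of positive real part on the line. This is the standard definition \cite[Eq.~16.17.1]{dlmf} with $s$ replaced by $-s$.

\section{Exact priors from the moments of the scale}\label{sec:exact}

We now state the results and describe the calculation behind them. The full derivation is in Appendix \ref{app:proof}.

\subsection{Two-layer linear networks}

The role of the scale is easiest to see with one linear hidden layer, although the general proof does not use this case. Here $T_2$ has the law of $4\kappa_2^2 \norm{\bz_{n_1}}^2$, and $\norm{\bz_{n_1}}^2$ has density $t^{n_1/2-1}e^{-t}/\Gamma(n_1/2)$. Averaging the Gaussian \eqref{eqn:conditional} over the scale gives $\varphi_2(\bq) = (1+\kappa_2^2\norm{\bq}^2)^{-n_1/2}$ and
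\begin{align}
p_2(\bh) = \frac{(4\pi\kappa_2^2)^{-n_2/2}}{\Gamma(n_1/2)} \int_0^\infty dt\, t^{\nu-1} e^{-t-y/t} = \frac{(4\pi\kappa_2^2)^{-n_2/2}}{\Gamma(n_1/2)}\, 2y^{\nu/2}K_\nu(2\sqrt{y}),
\end{align}
where $\nu = (n_1-n_2)/2$, $y = \norm{\bh}^2/(4\kappa_2^2)$, and $K_\nu$ is the modified Bessel function of the second kind \cite[Eq.~10.32.10]{dlmf}. This is the generalized Laplace law found in \cite{mattei,zvp}. At greater depth, the density of the scale is no longer elementary. Its moments remain so, and they are all that we will need.

\subsection{Linear networks of any depth}

For a list $\bk = (k_1,\ldots,k_{d-1})$ of positive integers, put $\gamma_{\bk} \equiv \prod_{\ell=1}^{d-1} \Gamma(k_\ell/2)^{-1}$ and define
\begin{align}
P_{\bk}(\bh) &\equiv \frac{\gamma_{\bk}}{(2^d\pi\kappa_d^2)^{n_d/2}}\, G^{d,0}_{0,d}\left(\frac{\norm{\bh}^2}{2^d\kappa_d^2}\,\bigg|\,\begin{matrix} - \\ 0,(k_1-n_d)/2,\ldots,(k_{d-1}-n_d)/2\end{matrix}\right), \label{eqn:P}\\
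\Phi_{\bk}(\bq) &\equiv \gamma_{\bk}\, G^{1,d-1}_{d-1,1}\left(2^{d-2}\kappa_d^2\norm{\bq}^2\,\bigg|\,\begin{matrix} 1-k_1/2,\ldots,1-k_{d-1}/2 \\ 0\end{matrix}\right). \label{eqn:Phi}
\end{align}
The first half of the theorem of \cite{zvp} says that the density and characteristic function of a linear network are
\begin{align}\label{eqn:linear}
p_d^{\textrm{lin}} = P_{(n_1,\ldots,n_{d-1})} \qquad\textrm{and}\qquad \varphi_d^{\textrm{lin}} = \Phi_{(n_1,\ldots,n_{d-1})}.
\end{align}
Throughout, we take $\bh\neq\mathbf{0}$ and $\bq\neq\mathbf{0}$ in these functions. Nothing is lost, since a density is determined only almost everywhere and a characteristic function is continuous.

\subsection{ReLU networks of any depth}

The second half of the theorem says that the ReLU prior mixes the priors of narrower linear networks having the same $\kappa_d$:
\begin{align}\label{eqn:relu}
p_d^{\textrm{ReLU}}(\bh) = \left[1-\prod_{\ell=1}^{d-1}(1-2^{-n_\ell})\right]\delta(\bh) + \sum_{k_1=1}^{n_1}\cdots\sum_{k_{d-1}=1}^{n_{d-1}} \left[\prod_{\ell=1}^{d-1} \frac{1}{2^{n_\ell}}\binom{n_\ell}{k_\ell}\right] P_{\bk}(\bh),
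\end{align}
where $\delta$ is the unit mass at the origin. The characteristic function is given by the same expression with $1$ in place of $\delta$ and $\Phi_{\bk}$ in place of $P_{\bk}$.

\subsection{One formula for both activations}\label{sec:common}

The activation enters our proof only through the probability $w_\ell(k)$ that $k$ units of layer $\ell$ are active:
\begin{align}\label{eqn:w}
w_\ell(k) \equiv \begin{cases} \mathbf{1}\{k=n_\ell\} & \textrm{(linear)},\\ 2^{-n_\ell}\binom{n_\ell}{k} & \textrm{(ReLU)}.\end{cases}
\end{align}
We first show that each hidden layer contributes one factor to the moments of the final scale. For $\Re s>-1/2$,
\begin{align}\label{eqn:M}
M(s) \equiv \E\, T_d^s = \lambda^s \prod_{\ell=1}^{d-1}\mu_\ell(s), \qquad \mu_\ell(s) \equiv \sum_{k=1}^{n_\ell} w_\ell(k)\frac{\Gamma(k/2+s)}{\Gamma(k/2)}.
\end{align}
Given $T_d$, both the density and the characteristic function of the output are exponentials. Writing each exponential as a contour integral of powers, we find that the prior consists of an atom of mass $1-M(0)$ at the origin and a continuous part with density
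\begin{align}\label{eqn:rho}
\rho(\bh) = \pi^{-n_d/2}\int_{(n_d/2)}\frac{ds}{2\pi i}\,\Gamma(s)\,\norm{\bh}^{-2s}\,M(s-n_d/2),
\end{align}
and that
\begin{align}\label{eqn:cf}
\varphi_d(\bq) = 1-M(0) + \int_{(1/4)}\frac{ds}{2\pi i}\,\Gamma(s)\left(\frac{\norm{\bq}^2}{4}\right)^{-s} M(-s).
\end{align}
Multiplying out the product in \eqref{eqn:M} turns these integrals into \eqref{eqn:linear} and \eqref{eqn:relu}, term by term.

The unexpanded form is far more compact. For a ReLU network with three hidden layers of width 100, the mixture \eqref{eqn:relu} has $10^6$ terms, and evaluating a truncation of it dominated the computing time in \cite{zvp}. Equation \eqref{eqn:rho} is a single integral, in which $M$ involves 300 ratios of gamma functions. We have not tested its numerical performance.

\section{Properties of the priors}\label{sec:properties}

The function $M$ also yields several known properties of these priors without reference to $G$-functions. None of this section is needed for the proof.

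\subsection{Moments}

By \eqref{eqn:conditional} and the Gaussian moment \eqref{eqn:gaussmoment}, for $m>0$ we have
\begin{align}\label{eqn:moments}
\E\norm{\bh_d}^m = M(m/2)\,\frac{\Gamma[(n_d+m)/2]}{\Gamma(n_d/2)}.
\end{align}
The two choices in \eqref{eqn:w} give the linear and ReLU moment formulas of \cite{zvp}.

\subsection{Tail decay}

For fixed $k$, Stirling's formula shows that the $m$-th root of $\Gamma[(k+m)/2]/\Gamma(k/2)$ is asymptotic to $\sqrt{m/(2e)}$ as $m\to\infty$. The same is then true of the finite positive combination $\mu_\ell(m/2)$. Thus \eqref{eqn:moments} gives $(\E\norm{\bh_d}^m)^{1/m} \sim \kappa_d (m/e)^{d/2}$ for either activation. This rate of growth is the criterion of \cite{vladimirova} for a sub-Weibull law with optimal tail parameter $d/2$.

\subsection{Large widths}

Let $v = M(1)/2$ be the variance of one output. From \eqref{eqn:M}, $M(2)/M(1)^2 = \prod_{\ell=1}^{d-1}(1+\beta/n_\ell)$, where $\beta=2$ for linear networks and $\beta=5$ for ReLU networks. Since $\varphi_d(\bq) = \E \exp(-T_d\norm{\bq}^2/4)$ and $e^{-y}$ is 1-Lipschitz on $y \geq 0$, the Cauchy--Schwarz inequality gives
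\begin{align}
\left|\varphi_d(\bq) - e^{-v\norm{\bq}^2/2}\right| \leq \frac{v\norm{\bq}^2}{2}\left[\prod_{\ell=1}^{d-1}\left(1+\frac{\beta}{n_\ell}\right)-1\right]^{1/2}.
\end{align}
By L\'evy's continuity theorem, the prior tends to $\mathcal{N}(\mathbf{0},vI_{n_d})$ whenever $\sum_{\ell<d} 1/n_\ell\to0$ with $v$ and $n_d$ fixed.

\section{Related work}\label{sec:related}

\citet{zvp} give two proofs for linear networks. One is an induction that uses tabulated Hankel and Laplace transforms of the $G$-function, along with several identities among $G$-functions. The other obtains the density from Bessel integrals, three multivariate changes of variables, and a Mellin inversion. It still needs the Hankel transform for the characteristic function. The ReLU mixture then takes a separate induction. \citet{noci} also argue by induction, using an integral identity for $G$-functions at each layer and a further decomposition over active units for ReLU networks. Our proof uses none of these transforms or identities.

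A shorter route than these can be assembled from known results in probability, and it is the natural point of comparison. It has four steps:
\begin{enumerate}
\item Show that $\norm{\bh_d}^2$ is distributed as a multiple of a product of independent chi-squared variables \cite[Eq.~9]{haninnica}, whose hidden-layer degrees of freedom are independent binomials in the ReLU case (see \cite{allenzhu,gh,hjr}).
\item Apply the theorem of \citet{springer} that such a product, for fixed degrees of freedom, has a $G$-function density. This is proved by computing the Mellin transform of the product and inverting it.
\item Use isotropy to convert the density of the squared norm into that of the vector, and absorb the Jacobian by shifting the parameters of the $G$-function.
\item Compute a further transform to obtain the characteristic function (see \cite{gaunt} for scalar products of this type).
\end{enumerate}
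Written out in full, the first two steps already contain the computation of \eqref{eqn:M} and an inversion at least as hard as the one in Appendix \ref{app:exp}. Our proof keeps only that much, and replaces the rest by an exchange of an expectation with an integral. We never need the joint law of the layer factors, or the density of any norm or product. The shift of parameters by $n_d/2$ is simply the Gaussian normalization $T_d^{-n_d/2}$. The characteristic function comes from the same exchange as the density, with $T_d$ in place of $1/T_d$.

Each of our steps has a precedent. The closest is the work of \citet{gh}, whose Theorem 1 is essentially the ReLU case of \eqref{eqn:M} for real $s>0$. They prove it by counting orthants, adapting the method of \citet{cohen}, and use it to design initializations. Appendix \ref{app:moments} is the same idea applied to complex $s$. Expressing the average of an exponential through a Mellin transform is a classical device \cite{paris}, used for gamma variables and $G$-distributions by \citet{dufresne}.

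Finally, Gaussian scale mixtures appear in several later studies of finite BNNs. They have been used to describe deep linear networks with many inputs \cite{zvpscale,bassetti}. For scalar outputs, \citet{bassetti} identify the mixing density by citing \cite{springer}. \citet{haninzlokapa} obtain $G$-function formulas for the evidence and posterior of deep linear networks. \citet{coulson} go in the direction opposite to ours, starting from \eqref{eqn:relu} and rewriting its continuous part as a scale mixture.

\section{Conclusions}

We have shown that the exact single-input priors of finite linear and ReLU networks follow from the moments of one scalar and the contour integral for $e^{-y}$. The proof also accounts for the form of the answer. The output layer supplies the factor $\Gamma(s)$, each hidden layer supplies one more gamma function, and the ReLU mixture is the expansion of a product of sums. The argument depends on each layer acting multiplicatively on a single scale. This fails when there are biases or several inputs, so those settings remain outside its scope.

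\newpage
\appendix
\numberwithin{equation}{section}

\begin{center}
\Large\textbf{Supplemental Information}
\end{center}

\section{Derivation of the priors of deep linear and ReLU networks}\label{app:proof}

This appendix proves \eqref{eqn:linear} and \eqref{eqn:relu}, together with the ReLU characteristic function, starting from the conditional law \eqref{eqn:conditional}.

\subsection{The exponential as a contour integral}\label{app:exp}

Let $c>0$. Euler's integral can be written as $\Gamma(c+it) = \int_{\mathbb{R}} du\, e^{itu}\exp(cu-e^u)$. Since $\exp(cu-e^u)$ is a Schwartz function, $\Gamma(c+it)$ is integrable in $t$. Fourier inversion at $u=\log y$ gives the classical Cahen--Mellin integral
\begin{align}\label{eqn:cahen}
e^{-y} = \int_{(c)}\frac{ds}{2\pi i}\,\Gamma(s)\,y^{-s} \qquad (y>0).
\end{align}

\subsection{Moments of the scale}\label{app:moments}

Let $\Re s>-1/2$. For $k\geq1$, polar coordinates give
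\begin{align}\label{eqn:gaussmoment}
\E\norm{\bz_k}^{2s} = \frac{\int_0^\infty dr\, r^{k+2s-1}e^{-r^2}}{\int_0^\infty dr\, r^{k-1}e^{-r^2}} = \frac{\Gamma(k/2+s)}{\Gamma(k/2)}.
\end{align}
We claim that $\E\norm{\phi(\bz_{n_\ell})}^{2s} = \mu_\ell(s)$. For the identity, this is \eqref{eqn:gaussmoment}. For the ReLU, condition on the signs of the coordinates, which are fair coin flips independent of the absolute values. Exactly $k$ are positive with probability $w_\ell(k)$, and then $\norm{\phi(\bz_{n_\ell})}$ has the law of $\norm{\bz_k}$. The case $k=0$ contributes $0^s=0$, which proves the claim.

Both activations satisfy $\phi(t\bz) = t\phi(\bz)$ for $t\geq0$. Hence \eqref{eqn:scales} and \eqref{eqn:conditional} give
\begin{align}
\E[\,T_{\ell+1}^s \mid W_1,\ldots,W_{\ell-1}\,] = (2\sigma_{\ell+1}^2)^s\,\mu_\ell(s)\,T_\ell^s .
\end{align}
Taking expectations for $\ell = d-1,\ldots,1$ and using $T_1 = 2\sigma_1^2\norm{\bx}^2$ yields \eqref{eqn:M}. These steps are valid for real $s$ because every term is non-negative. The result is finite, so they are also valid for complex $s$, as $|T_\ell^s| = T_\ell^{\Re s}$.

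\subsection{Averaging over the scale}

Write $T = T_d$ and $n = n_d$. By \eqref{eqn:conditional}, the output is zero when $T=0$, which has probability $1-M(0)$. When $T>0$, it is conditionally $\mathcal{N}(\mathbf{0},TI_n/2)$. Its law is therefore $[1-M(0)]\,\delta + \rho$, with
\begin{align}
\rho(\bh) &= \E\left[\mathbf{1}\{T>0\}\,(\pi T)^{-n/2}\,e^{-\norm{\bh}^2/T}\right], \label{eqn:mixrho}\\
\varphi_d(\bq) &= 1-M(0) + \E\left[\mathbf{1}\{T>0\}\,e^{-T\norm{\bq}^2/4}\right]. \label{eqn:mixcf}
\end{align}
Insert \eqref{eqn:cahen}, taking $c=n/2$ in \eqref{eqn:mixrho} and $c=1/4$ in \eqref{eqn:mixcf}. The scale now appears only as $T^{s-n/2}$ in the first integrand and as $T^{-s}$ in the second. The moduli of these powers have finite means $M(0)$ and $M(-1/4)$ along the whole contour, and $\Gamma$ is integrable there. By Fubini's theorem we may take the expectation first, which gives \eqref{eqn:rho} and \eqref{eqn:cf}.

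It remains to multiply out \eqref{eqn:M}. With $w_{\bk} \equiv \prod_{\ell=1}^{d-1} w_\ell(k_\ell)$, and with sums running over $1\leq k_\ell\leq n_\ell$, we get
\begin{align}
\rho(\bh) &= \sum_{\bk} w_{\bk}\,\frac{\gamma_{\bk}}{(\pi\lambda)^{n/2}} \int_{(n/2)}\frac{ds}{2\pi i}\left(\frac{\norm{\bh}^2}{\lambda}\right)^{-s}\Gamma(s)\prod_{\ell=1}^{d-1}\Gamma\left(\frac{k_\ell-n}{2}+s\right),\\
\varphi_d(\bq) &= 1-M(0) + \sum_{\bk} w_{\bk}\,\gamma_{\bk}\int_{(1/4)}\frac{ds}{2\pi i}\left(\frac{\lambda\norm{\bq}^2}{4}\right)^{-s}\Gamma(s)\prod_{\ell=1}^{d-1}\Gamma\left(\frac{k_\ell}{2}-s\right).
\end{align}
The arguments of the gamma functions have real parts $n/2$ and $k_\ell/2$ in the first line, and $1/4$ and $k_\ell/2-1/4$ in the second. All are positive, whatever the widths. Each integral thus converges absolutely, since $|\Gamma(\zeta)|\leq\Gamma(\Re\zeta)$ for $\Re\zeta>0$, and each is an instance of the definition \eqref{eqn:meijer}. Recalling that $\lambda = 2^d\kappa_d^2$ and comparing with \eqref{eqn:P} and \eqref{eqn:Phi}, we have shown that
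\begin{align}
p_d = [1-M(0)]\,\delta + \sum_{\bk} w_{\bk}P_{\bk}, \qquad \varphi_d = 1-M(0)+\sum_{\bk} w_{\bk}\Phi_{\bk}.
\end{align}
For a linear network, $M(0)=1$ and all the weight is on $\bk = (n_1,\ldots,n_{d-1})$, which gives \eqref{eqn:linear}. For a ReLU network, $M(0) = \prod_{\ell=1}^{d-1}(1-2^{-n_\ell})$, which gives \eqref{eqn:relu} and its characteristic function. This completes the proof.

\end{document}
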